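# Order-Contrastive Pre-training at the Information-Theoretic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order-contrastive pre-training (OCP) learns a representation of longitudinal data by predicting which of two adjacent observations came first. Agrawal et al. (2022) showed that an exhaustive search finds the $k$ time-irreversible features among $d$ from $O(\epsilon_0^{-2}\log\binom dk)$ unlabeled pairs, where $\epsilon_0$ is a gap in ordering error. Under the same assumptions, we obtain the same downstream guarantee from $O(\epsilon_0^{-1}\log d)$ pairs by solving one linear program. In the worst case over the model, this sample size is optimal, including the leading constant. The original estimator provably needs the factor $\epsilon_0^{-2}$. We also bound the downstream risk for every unlabeled sample size, and locate the sharp threshold at which pre-training starts to improve the rate for linear classifiers.

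## 1 Introduction

A patient's health record grows over many years, and very little of it is ever annotated. The order of the visits, however, is known for free. Chronic conditions tend to persist once they appear, so the features that reveal this order are often the ones a clinical task depends on.

Agrawal et al. (2022) made this idea precise for *order-contrastive pre-training* (OCP). In their model, a set $S$ of $k$ out of $d$ binary features is time-irreversible. Every feature set that omits part of $S$ has ordering error at least $\epsilon_0$ above that of $S$. Their main theorem applies empirical risk minimization (ERM) over all $k$-subsets to

$$m>\frac{2\left(\log\binom dk+\log\frac4\delta\right)}{\epsilon_0^2}\tag{1}$$

unlabeled pairs. With probability $1-\delta$, the downstream learner then has the guarantee it would have if it were told $S$. The model forces $\epsilon_0\le 1/(2k)$, so (1) is at least cubic in $k$ when $k\le d/2$.

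In this work, we determine how much unlabeled data is needed. We prove the same conclusion with

$$m\ge\frac{\log\left(2k(d-k)/\delta\right)}{\epsilon_0},\tag{2}$$

using a polynomial-time pre-training step (Theorem 1). A variant needs no knowledge of $k$ or $\epsilon_0$. When $k=d^{\theta+o(1)}$, the exact threshold is $\rho(\theta)\log_2 d/(2\epsilon_0)$ for an explicit $\rho(\theta)\in[1,2.68]$. Our algorithm succeeds above it, and every learner fails below it (Theorem 2).

Two further results complete the picture. For linear downstream classifiers, exact recovery is unnecessary, and the threshold drops to $\log_2(d/k)/(2\epsilon_0)$ (Theorem 3). If the gap is measured only against sets of size $k$, the square in (1) can still be removed, but the factor $\log\binom dk$ becomes necessary and recovery becomes computationally hard (Theorem 4).

## 2 Screened order-pretraining algorithm

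A trajectory is a sequence $X=(X^1,\dots,X^\tau)$ in $\{0,1\}^d$. For a uniformly random $W\in\{1,\dots,\tau-1\}$, let $(A,B)=(X^W,X^{W+1})$ and let $P$ be its law. Feature $j$ *rises* if $(A_j,B_j)=(0,1)$ and *falls* if $(A_j,B_j)=(1,0)$. Logarithms are natural unless a base is shown.

**Order-contrastive pre-training.** The ordering task presents $(A,B)$ with label $+1$ or $(B,A)$ with label $-1$, each with probability $1/2$. For $U\subseteq[d]$, let $\operatorname{err}(U)$ be the least error of any classifier that sees only the features in $U$. A presented pair and its label determine $(A,B)$. The pre-training sample therefore gives us i.i.d. pairs $(A^r,B^r)_{r\le m}$ from $P$.

**Screened OCP.** Let $M$ be the set of features that never fall in the sample. For $w\in[0,1]^d$ supported on $M$, define the hinge loss

$$\Phi(w)=\sum_{r=1}^m\left(1-\langle w,B^r-A^r\rangle\right)_+ .$$

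For $U\subseteq M$ we write $\Phi(U)=\Phi(\mathbf 1_U)$. This is the number of pairs on which no feature of $U$ changes. We consider two linear programs over such $w$.

- The *constrained program* minimizes $\Phi(w)$ subject to $\sum_jw_j=k$. It returns the set $\hat S$ of the $k$ largest coordinates.
- The *penalized program* minimizes $\Phi(w)+\lambda\sum_jw_j$. It returns the support $\hat S_\lambda$.

## 3 Improved guarantee for time-irreversible features

Fix $S\subset[d]$ with $1\le|S|=k<d$. Let $\mathcal F$ be a class of binary classifiers on $\{0,1\}^k$, closed under permuting the inputs. For $|U|=k$, the downstream risk is $R(f,U)=\mathbb P[f(X^T_U)\ne Y^T]$, where $T$ is a uniformly random time and $Y^T$ is the downstream label.

The learner has $n$ i.i.d. labeled points, independent of the pairs, with empirical risk $\hat R$. Excess risk is measured against $R^*=\min_{f,U}R(f,U)$. We use the four assumptions of Agrawal et al. (2022).

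**Assumption 1.** Almost surely, no feature of $S$ falls at any time.

**Assumption 2.** If $v_S=v'_S$, then $(X^t,X^{t+1})$ takes the values $(v,v')$ and $(v',v)$ with equal probability, for every $t$.

**Assumption 3.** For each $U\not\supseteq S$ there are $t,p,q$ such that $(X^t_U,X^{t+1}_U)$ takes each of the values $(p,q)$ and $(q,p)$ with positive probability on the event $X^t_S\neq X^{t+1}_S$.

**Assumption 4.** $\min_fR(f,S)=R^*$.

As in the formal statement of their theorem, the gap is

$$\epsilon_0=\min_{U\not\supseteq S}\Delta(U),\qquad\Delta(U)=\operatorname{err}(U)-\operatorname{err}(S).$$

Assumptions 1–3 make it positive.

### 3.1 Comorbidity example

Screening alone does not find $S$. Let $S=\{1,2,3\}$ record three chronic conditions, and let feature 4 record a referral made when two of them begin together. Take $\tau=2$ and $A=0$. Each condition begins alone with probability $2\epsilon$. Otherwise a random two begin together and feature 4 rises.

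Assumptions 1–3 hold with $\epsilon_0=\epsilon$. Yet feature 4 never falls, and for $\epsilon<1/12$ it rises more often than any member of $S$. The model allows much more complicated dependence than this, and the analysis has to handle all of it.

### 3.2 Finite-sample bound

**Theorem 1.** *Under Assumptions 1–3, for every $m$ and every $\lambda>0$,*

$$\mathbb P[\hat S\ne S]\le k(d-k)(1-\epsilon_0)^m,\qquad \mathbb P[\hat S_\lambda\ne S]\le d\,2^{-\lambda}+k\,2^{\lambda}(1-\epsilon_0)^m .$$

*Suppose also that Assumption 4 and (2) hold, and let $\hat f$ minimize $\hat R(\cdot,\hat S)$. Then, with probability at least $1-\delta$,*

$$R(\hat f,\hat S)-R^*\le O\left(\sqrt{\frac{\operatorname{VC}(\mathcal F)+\log(2/\delta)}{n}}\right).\tag{3}$$

*The same holds for $\hat S_\lambda$ with $\lambda=\log_2(4d/\delta)$, provided $m\ge\log(16kd/\delta^2)/\epsilon_0$.*

*Proof (sketch).* For each $i\in S$, the law $P$ has a component of mass $2\epsilon_0$ on which $i$ rises and all other features are jointly reversible. On these components, and whenever $S$ is constant, a feature outside $S$ is as likely to fall as to rise. It therefore collects $L$ rises there and survives screening with probability at most $2^{-L}$. On every other pair, $\mathbf 1_S$ has zero loss and cannot be improved. So $\mathbf 1_S$ is the unique optimum once each of the $k$ components has been sampled a little more than $\log_2d$ times. Appendix A.2 has the full proof. ∎

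Since $k(d-k)\le\binom dk$, the requirement (2) is always smaller than (1) by a factor of at least $2/\epsilon_0$. For $k\le\sqrt d$ and fixed $\delta$, the saving is of order $k/\epsilon_0$.

**ERM versus screening: different rates.** A sharper analysis of ERM could not give Theorem 1. Let ERM use any class of order classifiers containing the rule of Agrawal et al., which predicts $+1$ exactly when the second window has more active selected features. Break ties at random.

**Proposition 1.** *For $d\ge2$ and $0<\epsilon\le1/2$, there is a law satisfying Assumptions 1–3, with $k=1$ and $\epsilon_0=\epsilon$, on which ERM returns $S$ with probability at most $2d^{-1/2}e^{2m\epsilon^2}$.*

Thus ERM needs $m\ge\log(d/16)/(4\epsilon^2)$ to succeed half the time.

## 4 Sharp thresholds

In this section $k\le d/2$ and $0<\epsilon\le1/(4k)$, which is within a factor of two of the largest possible gap. Let $\mathcal P(d,k,\epsilon)$ be the set of laws satisfying Assumptions 1–3 with $|S|=k$ and $\epsilon_0\ge\epsilon$.

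The lower bounds allow randomized learners that know $k$ and $\epsilon$ and output arbitrary classifiers. They use $\tau=2$, so they also apply to learners that see whole trajectories. Below, $c$ and $C$ are positive universal constants.

### 4.1 Exact recovery

Let $\psi(x)=x-1-\log x$. For $\theta\in[0,1]$, let $\rho(\theta)\ge1$ solve $\psi(\rho)=\theta\log2$. Then $\rho(0)=1$ and $\rho(1)\approx2.678$.

**Theorem 2.** *Let $d\to\infty$ with $\log k/\log d\to\theta$, where $\epsilon$ may depend on $d$. Fix $\eta\in(0,1)$ and put*

$$m^*=\frac{\rho(\theta)\log_2d}{2\epsilon}.$$

*(a) If $m\ge(1+\eta)m^*$, both programs return $S$ with probability $1-o(1)$, uniformly over $\mathcal P(d,k,\epsilon)$. Here $\lambda=\log_2d+\sqrt{\log_2d}$.*

*(b) If $m\le(1-\eta)m^*$, every estimator has worst-case success probability $o(1)$. Moreover, let $\mathcal F$ consist of the parity function alone, and fix any $n$. For every learner there is a law in $\mathcal P(d,k,\epsilon)$, with labels satisfying Assumption 4, on which its excess risk is at least $1/4$ with probability $1-o(1)$.*

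*(c) For all finite $d$ and $m$, every estimator has worst-case error probability at least $\frac12(1-\epsilon)^m$.*

Part (b) shows that $m^*$ pairs are needed for the downstream guarantee (3) itself, even when $\operatorname{VC}(\mathcal F)=0$. Part (c) shows that the exponential rate in Theorem 1 is exact. Together, Theorems 1 and 2 give minimax sample complexity $\Theta(\log(d/\delta)/\epsilon)$ for recovering $S$, for all $\delta\le1/4$.

### 4.2 Fewer unlabeled pairs

Below $m^*$, the pairs can still narrow the search. List the $k$-subsets of $M$ in increasing order of $\Phi$, and let $\operatorname{rk}(U)\ge1$ be the position of $U$. In the manner of Balcan and Blum (2010), the *ranked learner* minimizes

$$\hat R(f,U)+\sqrt{\log\operatorname{rk}(U)/n}.$$

**Theorem 3.** *Let $\ell=\log_2(d/k)$ and $N\sim\operatorname{Bin}(m,2\epsilon)$. Consider laws in $\mathcal P(d,k,\epsilon)$ with labels satisfying Assumption 4.*

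*(a) For every $m\ge0$, the ranked learner has expected excess risk at most*

$$C\sqrt{\frac{\operatorname{VC}(\mathcal F)+k+k\,\mathbb E(\ell-N)_+}{n}} .$$

*If $2m\epsilon\ge(1+\eta)\ell$ with $\eta>0$, then $\mathbb E(\ell-N)_+\le1/\log(1+\eta)$.*

*(b) If $\mathcal F$ contains the majority function and $\ell-2m\epsilon\ge19$, every learner has worst-case expected excess risk at least $c\min\{1,\sqrt{k(\ell-2m\epsilon)/n}\}$.*

For linear classifiers and large $d/k$, this gives a threshold at $m=\log_2(d/k)/(2\epsilon)$. A fixed fraction below it, the minimax rate is $\min\{1,\sqrt{k\log(d/k)/n}\}$, as with no pre-training. A fixed fraction above it, the rate is $O(\sqrt{k/n})$, as if $S$ were known.

### 4.3 A gap over sets of size $k$

The proof of (1) uses only the possibly larger gap

$$\epsilon_1=\min_{|U|=k,\ U\ne S}\Delta(U)\ \ge\ \epsilon_0 .$$

We also settle the sample complexity in terms of this quantity.

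**Theorem 4.** *Consider laws satisfying Assumptions 1–3.*

*(a) A minimizer of $\Phi$ over the $k$-subsets of $M$ differs from $S$ with probability at most $\binom dk(1-\epsilon_1)^m$. Under Assumption 4, it yields (3) once $m\ge(\log\binom dk+\log\frac2\delta)/\epsilon_1$.*

*(b) Let $\epsilon\le c/k$ and $\delta\le1/4$. An estimator that finds $S$ with probability $1-\delta$ whenever $\epsilon_1\ge\epsilon$ needs $m\ge c(\log\binom dk+\log\frac1\delta)/\epsilon$.*

*(c) Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\operatorname{poly}(d,1/\epsilon)$ finds $S$ with probability $2/3$ whenever $\epsilon_1\ge\epsilon$.*

## 5 Related work

**Order pre-training.** The model, the gap and the two-stage argument leading to (3) are due to Agrawal et al. (2022). Identity (4) below restates their formula for the ordering error. We know of no earlier improvement of (1) and no minimax lower bound for their model. Hyvärinen and Morioka (2017) prove identifiability for a related objective with infinite data. Ji et al. (2025) use order classification to find irreversible degrees of freedom in physical systems.

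**Elimination and covering.** Discarding contradicted features goes back to Valiant (1984), and following this with a set cover to Haussler (1988). Group testing uses the same pattern (Aldridge et al., 2014), as well as its linear relaxation (Malioutov and Malyutov, 2012). Our algorithm adapts these ideas. The swapping argument for Theorem 2(b) is also familiar from group testing (Coja-Oghlan et al., 2020). There, the tests are designed and their outcomes are observed. Here, the features have unknown dependence, and the learner is never told whether $S$ changed on a pair.

**Self-supervision theory.** Saunshi et al. (2019) bound downstream risk for contrastive learning with latent classes. Alon et al. (2024) give tight sample bounds for learning distances from comparisons. Neither covers the present problem. Ge et al. (2023) prove general bounds for likelihood-based pre-training in terms of the bracketing entropy of the data model. That entropy is exponential in $d$ here, because the reversible part of $P$ is unrestricted.

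## 6 Limitations and Conclusion

We have found the exact worst-case threshold for learning time-irreversible features, and a linear program that attains it. Our results concern feature selectors, and screening uses Assumption 1 exactly: one recording error can remove a true feature. The ranked learner is not claimed to be efficient. The bounds of Theorem 3 need not match when $2m\epsilon=(1+o(1))\log_2(d/k)$. Sharp thresholds under recording noise and for nonlinear representations remain open.

## A Theory details

### A.1 Decomposing the distribution

Write $P=P^0+Q$, where $P^0$ is the restriction of $P$ to $\{A_S=B_S\}$. By Assumption 2, $P^0$ is symmetric under exchanging the windows. Let a subscript $U$ denote the marginal on the features in $U$, and define the symmetric measure

$$\sigma_U(p,q)=\min\{Q_U(p,q),Q_U(q,p)\}.$$

With $|\cdot|$ denoting total mass, the Bayes error is

$$\operatorname{err}(U)=\tfrac12\sum_{p,q}\min\{P_U(p,q),P_U(q,p)\}=\tfrac12|P^0|+\tfrac12|\sigma_U| .$$

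Assumption 1 gives $\sigma_S=0$, so

$$\Delta(U)=\tfrac12|\sigma_U|.\tag{4}$$

Hence Assumption 3 implies $\epsilon_0>0$, and the two are equivalent when $\tau=2$.

**Lemma A.1.** *Let $0<\epsilon\le\epsilon_0$. The pair $(A,B)$ can be coupled with a type $J\in S\cup\{0,*\}$ such that:*

1. *$J=0$ exactly when $A_S=B_S$.*
2. *Each $i\in S$ has $\mathbb P[J=i]=2\epsilon$. When $J=i$, feature $i$ rises and the rest of $S$ is constant.*
3. *Given any value of $J$ other than $*$, each $j\notin S$ is equally likely to rise and to fall.*

*In particular, $\epsilon_0\le1/(2k)$.*

*Proof.* Fix $i\in S$ and let $U=[d]\setminus\{i\}$. Suppose $\sigma_U(p,q)>0$. Applying Assumption 1 to both $(p,q)$ and $(q,p)$ shows that $p$ and $q$ agree on $S\setminus\{i\}$. Therefore

$$Q_U(p,q)=\mathbb P[A_U=p,\ B_U=q,\ i\text{ rises}].$$

By (4), $|\sigma_U|\ge2\epsilon$. Scale $\sigma_U$ down to mass $2\epsilon$ and append the coordinate $(A_i,B_i)=(0,1)$. This gives a measure $P^i\le P$ whose marginal on $U$ is symmetric.

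The measures $P^0$ and $P^i$, $i\in S$, have disjoint supports. So $P^*=P-P^0-\sum_iP^i$ is nonnegative. Let $J$ be the index of the component in this decomposition of $P$. ∎

Attach types independently to the $m$ pairs; they are used only in the analysis. Let $N_i\sim\operatorname{Bin}(m,2\epsilon)$ count the pairs of type $i$. For $j\notin S$, let $L_j$ count the pairs of type other than $*$ on which $j$ rises. Note that $S\subseteq M$ almost surely.

**Lemma A.2.** *The sum $Z=\sum_{j\in M\setminus S}2^{L_j}$ satisfies $\mathbb E[Z\mid J_1,\dots,J_m]\le d-k$.*

*Proof.* For $j\notin S$,

$$\mathbf 1[j\in M]\,2^{L_j}\le\prod_{r:\,J_r\ne*}(1+B^r_j-A^r_j).$$

Given the types, the factors are independent, and each has mean one by Lemma A.1. Sum over $j$. ∎

**Lemma A.3.** *For every $w\in[0,1]^d$ supported on $M$,*

$$\Phi(w)-\Phi(S)\ge\sum_{i\in S}N_i(1-w_i)-\sum_{j\in M\setminus S}L_jw_j .$$

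*Proof.* Fix a pair, and let $u$ be the total weight of the features outside $S$ that rise on it.

- For type $0$, the loss of $\mathbf 1_S$ is $1$ and the loss of $w$ is at least $1-u$.
- For type $i$, the loss of $\mathbf 1_S$ is $0$ and the loss of $w$ is at least $1-w_i-u$.
- For type $*$, the loss of $\mathbf 1_S$ is $0$ and the loss of $w$ is nonnegative.

Sum over the pairs. ∎

### A.2 Upper bounds

We use two standard estimates. First, let $D_U=\sup_f|\hat R(f,U)-R(f,U)|$. The VC bound (Vershynin, 2018, Theorem 8.3.23) gives $\mathbb ED_U\le a_n:=C\sqrt{(\operatorname{VC}(\mathcal F)+1)/n}$. The bounded differences inequality then gives

$$\mathbb P[D_U>a_n+v]\le e^{-2nv^2}\qquad(v\ge0).\tag{5}$$

Second, let $N\sim\operatorname{Bin}(m,2\epsilon)$, $x>1$ and $u\ge0$. If $2m\epsilon\ge xu$, then

$$\mathbb E\,x^{u-N}\le\exp\big(u\log x-2m\epsilon(1-1/x)\big)\le e^{-u\psi(x)}.\tag{6}$$

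**Proof of Theorem 1.** Take $\epsilon=\epsilon_0$, so that $\mathbb E\,2^{-N_i}=(1-\epsilon_0)^m$.

A feasible $w\ne\mathbf 1_S$ in the constrained program has $\sum_{i\in S}(1-w_i)=\sum_{j\notin S}w_j>0$. By Lemma A.3, $\mathbf 1_S$ is the unique optimum if $N_i>L_j$ for all $i\in S$ and $j\in M\setminus S$. If this condition fails, then $Z\sum_i2^{-N_i}\ge1$. The $N_i$ are functions of the types, so Lemma A.2 and Markov's inequality give

$$\mathbb P[\hat S\ne S]\le\mathbb E\Big[Z\sum_{i\in S}2^{-N_i}\Big]\le k(d-k)(1-\epsilon_0)^m .$$

In the penalized program, Lemma A.3 shows that the objective at $w$ exceeds the objective at $\mathbf 1_S$ by at least

$$\sum_{i\in S}(N_i-\lambda)(1-w_i)+\sum_{j\in M\setminus S}(\lambda-L_j)w_j .$$

So $\mathbf 1_S$ is the unique optimum if all these coefficients are positive. Since $L_j\ge\lambda$ for some $j\in M\setminus S$ implies $Z\ge2^\lambda$,

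$$\mathbb P[\hat S_\lambda\ne S]\le d\,2^{-\lambda}+k\,\mathbb P[N\le\lambda].\tag{7}$$

Markov's inequality gives $\mathbb P[N\le\lambda]\le2^\lambda(1-\epsilon_0)^m$.

At the stated sample sizes, each program fails with probability at most $\delta/2$. When it returns $S$, Assumption 4 bounds the excess risk by $2D_S$. Applying (5) with failure probability $\delta/2$ gives (3). ∎

**Proof of Theorem 2(a).** Put $x=(1+\eta/2)\rho(\theta)$, so $\psi(x)>\theta\log2$. For large $d$ we have $2m\epsilon\ge x\lambda$. By (6),

$$k\,\mathbb P[N\le\lambda]\le ke^{-\lambda\psi(x)}\le d^{\,\theta-\psi(x)/\log2+o(1)}\to0 .$$

Also $d\,2^{-\lambda}\to0$. As in (7), with probability $1-o(1)$ we have $N_i>\lambda>L_j$ for all $i\in S$ and $j\in M\setminus S$. Both programs succeed on this event. ∎

**Proof of Theorem 3(a).** Let $U\subseteq M$ be a $k$-set with $\Phi(U)\le\Phi(S)$. Lemma A.3 gives $\sum_{j\in U\setminus S}L_j\ge\sum_{i\in S\setminus U}N_i$. Since $|U\setminus S|=|S\setminus U|$,

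$$\prod_{i\in S\setminus U}2^{\ell-N_i}\prod_{j\in U\setminus S}2^{L_j-\ell}\ge1 .$$

Summing the left side over all subsets $U$ of $M$ yields

$$\operatorname{rk}(S)\le\prod_{i\in S}(1+2^{\ell-N_i})\prod_{j\in M\setminus S}(1+2^{L_j-\ell})\le e^{Zk/d}\prod_{i\in S}2^{1+(\ell-N_i)_+}.$$

By Lemma A.2, $\mathbb E\log\operatorname{rk}(S)\le2k+k\,\mathbb E(\ell-N)_+$.

Now condition on the pairs. We have $\sum_U\operatorname{rk}(U)^{-2}\le2$. So by (5), with probability at least $1-2e^{-2nv^2}$, every listed $U$ satisfies

$$D_U\le a_n+v+\sqrt{\log\operatorname{rk}(U)/n}.$$

On this event, comparing the learner's choice with the best classifier on $S$ bounds the excess risk by $2a_n+2v+2\sqrt{\log\operatorname{rk}(S)/n}$. Integrating over $v$ and applying Jensen's inequality proves the risk bound.

For the last claim, use $y_+\le x^y/\log x$ and (6), with $x=1+\eta$ and $u=\ell$. ∎

**Proof of Theorem 4(a).** Fix a $k$-set $U\ne S$. Let $\phi(p,q)$ equal $1$ if $p=q$, equal $2$ if $p\le q$ coordinatewise and $p\ne q$, and equal $0$ otherwise. Since $\phi(p,q)+\phi(q,p)\le2$, the integral of $\phi$ against a symmetric measure is at most the mass of that measure.

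Put $\xi=\phi(A_U,B_U)$ if $A_S=B_S$, and $\xi=\frac12\phi(A_U,B_U)\le1$ otherwise. Splitting $Q_U$ into $\sigma_U$ and a remainder gives

$$\mathbb E\xi\le|P^0|+\tfrac12|\sigma_U|+(|Q|-|\sigma_U|)=1-\Delta(U).$$

If $U\subseteq M$, the product of $\xi$ over the sample equals $2^{\Phi(S)-\Phi(U)}$. Hence

$$\mathbb P[U\subseteq M,\ \Phi(U)\le\Phi(S)]\le(1-\epsilon_1)^m.$$

A union bound gives the first claim, and (3) follows as in Theorem 1. ∎

### A.3 A family of hard distributions

Fix disjoint blocks $G_1,\dots,G_s\subseteq[d]$ of size $b$. Call a $k$-set *admissible* if it consists of one feature from each of $k$ different blocks. Given an admissible $S$, call the blocks that meet it *occupied*.

The *block law* has $\tau=2$ and parameters $\gamma,\gamma'>0$ with $k\gamma+(s-k)\gamma'\le1$. A pair is generated as follows.

1. Draw $A$ uniformly from $\{0,1\}^d$.
2. Select at most one block. Each occupied block has probability $\gamma$, and each other block has probability $\gamma'$.
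3. If the selected block contains $i\in S$, reset $A_i=0$.
4. Obtain $B$ from $A$ by flipping every feature of the selected block. If no block was selected, set $B=A$.

Assumptions 1 and 2 hold by construction. The event that the block of $i\in S$ is selected contributes a symmetric measure to $Q_U$ if $i\notin U$. If $i\in U$, it contributes only pairs whose reversals are impossible. So (4) gives

$$\Delta(U)=\tfrac\gamma2\,|S\setminus U|.\tag{8}$$

With $\gamma=2\epsilon$, the block law therefore belongs to $\mathcal P(d,k,\epsilon)$.

Let $K_g$ count the pairs that select $G_g$. We need three further properties.

**(P1)** $X^T$ is uniform on $\{0,1\}^d$, whatever $S$ is. Indeed, when the block of $i\in S$ is selected, $A$ and $B$ are uniform on the two halves $\{x_i=0\}$ and $\{x_i=1\}$. In all other cases both are uniform on the cube.

**(P2)** Given $S$ and the selected blocks, the features outside $S$ survive screening independently. A feature of $G_g\setminus S$ survives with probability $2^{-K_g}$.

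**(P3)** Up to a factor independent of $S$, the likelihood of an admissible $S$ is

$$\mathbf 1[S\subseteq M]\prod_{g\text{ occupied}}(2\gamma/\gamma')^{K_g}.$$

In Appendix A.4 we draw $S$ uniformly from the admissible sets and take $\gamma=2\epsilon$ and $b=\lfloor d/s\rfloor$. A lower bound on average over this prior implies the worst-case bound. When $s=k$, the value of $\gamma'$ is irrelevant, and (P3) makes the posterior uniform on $\prod_g(M\cap G_g)$.

### A.4 Lower bounds

**Proof of Theorem 2(c).** Take $s=k$, so $b\ge2$. A given feature of $G_1\setminus S$ survives with probability $(1-\epsilon)^m$. When it does, no set has posterior probability above $1/2$. ∎

**Proof of Theorem 2(b).** An estimator can ignore data, so assume $m=\lfloor(1-\eta)m^*\rfloor$. Let $\Gamma$ be the number of admissible sets with the same likelihood as $S$. We first choose the block law so that $\Gamma\to\infty$ in probability.

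*Case $\theta=0$.* Take $s=k$, so $b=d^{1-o(1)}$. We have $\mathbb EK_1\le(1-\eta)\log_2d$. By Chebyshev's inequality, $K_1\le(1-\eta/2)\log_2d$ with probability $1-o(1)$. Given such a value of $K_1$, (P2) shows that $|M\cap G_1|-1$ is binomial with mean at least $d^{\eta/2-o(1)}$. Since $\Gamma\ge|M\cap G_1|$, the claim follows.

*Case $\theta>0$.* Take $s=2k$ and $\gamma'=\gamma/\rho(\theta)$. This is allowed because $2k\gamma\le1$. Put

$$t=\lfloor m\gamma'\rfloor=(1-\eta+o(1))\log_2d .$$

Since $\gamma\le d^{-\theta+o(1)}$ and $m\gamma=\Theta(\log d)$, the quantities $t^2/m$, $m\gamma^2$ and $t\gamma$ all tend to zero. Write $\pi(x)=e^{-x}x^t/t!$. For distinct blocks $g,g'$ with selection probabilities $p,p'$, the multinomial formula gives

$$\mathbb P[K_g=t]\sim\pi(mp),\qquad\mathbb P[K_g=K_{g'}=t]\sim\pi(mp)\,\pi(mp').\tag{9}$$

By Stirling's formula, $\pi(x)=\Theta(t^{-1/2})e^{-t\psi(x/t)}$. Thus $\pi(m\gamma)=d^{-(1-\eta)\theta+o(1)}$ and $\pi(m\gamma')=d^{-o(1)}$.

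Let $H_1$ count the occupied blocks with $K_g=t$. Let $H_0$ count the unoccupied blocks with $K_g=t$ that meet $M$. Then $\mathbb EH_1=d^{\eta\theta+o(1)}$. By (P2) and $kb\ge d/4$,

$$\mathbb EH_0\ge k\,d^{-o(1)}\cdot\tfrac12\min\{1,b2^{-t}\}\ge d^{\min\{\theta,\eta\}-o(1)} .$$

Both means diverge. By (9) and (P2), each count satisfies $\mathbb E[H(H-1)]\sim(\mathbb EH)^2$. Chebyshev's inequality shows that both counts tend to infinity in probability.

Now replace the member of $S$ in a block counted by $H_1$ with a survivor in a block counted by $H_0$. By (P3), the likelihood is unchanged. So $\Gamma\ge H_0H_1\to\infty$.

*Recovery.* A set that shares its likelihood with at least $y$ admissible sets has posterior probability at most $1/y$. Let $\mathcal L$ be any list of at most $K$ sets, computed from the pairs and independent randomness. Then

$$\mathbb P[S\in\mathcal L]\le\mathbb P[\Gamma<y]+K/y .$$

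For fixed $K$, this tends to zero if $y\to\infty$ slowly enough. Taking $K=1$ proves the claim about recovery.

*Downstream risk.* Let $Y^T$ be the parity of $X^T_S$. Then $R^*=0$ and Assumption 4 holds. By (P1), the labeled inputs are independent of $S$ and of the pairs. Distinct parities disagree on half the cube, so any classifier is at distance less than $1/4$ from at most one parity.

Fix the learner's randomness and run it on all $2^n$ labelings of the inputs. Record the support of the nearby parity whenever there is one. This gives a list of at most $2^n$ sets, and the list contains $S$ whenever the actual excess risk is below $1/4$. That event therefore has probability $o(1)$. ∎

**Proof of Theorem 3(b).** Take $s=k$, and let $S_g$ be the member of $S$ in $G_g$. Put

$$\kappa=\ell-2m\epsilon-3\ge16,\qquad\alpha=\min\{1/2,\sqrt{k\kappa/(96n)}\}.$$

Let $h_S(x)=\mathbf 1[\sum_{i\in S}x_i\ge k/2]$. Given $X^T$, let the label equal $h_S(X^T)$ with probability $1/2+\alpha$. Assumption 4 holds because $h_S$ is the Bayes classifier. Any classifier $h$ has excess risk $2\alpha\operatorname{dist}(h,h_S)$, where $\operatorname{dist}$ is the probability of disagreement on a uniform input.

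*Reduction to estimating $S$.* In $\pm1$ notation, the degree-one Fourier coefficients of $h_S$ vanish outside $S$. On $S$ they equal $\mathbb E|\sum_{i\in S}x_i|/k$. The sum has second moment $k$ and fourth moment at most $3k^2$, so Hölder's inequality bounds each coefficient below by $1/\sqrt{3k}$. Bessel's inequality gives

$$\operatorname{dist}(h_S,h_{S'})\ge|S\setminus S'|/(6k).$$

Let $\tilde S$ be an admissible set for which $h_{\tilde S}$ is closest to the learner's output. By the triangle inequality, the excess risk is at least $\alpha|S\setminus\tilde S|/(6k)$.

*Uncertainty left by the pairs.* By (P2), $|M\cap G_g|$ is conditionally distributed as $1+\operatorname{Bin}(b-1,2^{-K_g})$. Its reciprocal has conditional mean at most $2^{K_g}/b$. So $|M\cap G_g|\ge b2^{-K_g-1}$ with conditional probability at least $1/2$.

A binomial median is within one of the mean, so $K_g\le2m\epsilon+1$ with probability at least $1/2$. Since $\log_2b\ge\ell-1$, we obtain $\mathbb P[|M\cap G_g|\ge2^\kappa]\ge1/4$.

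*Information in the labels.* Condition on the pairs. By (P1), each labeled point has divergence at most $6\alpha^2$ bits from a uniform input with a fair label. The labeled sample therefore carries at most $6n\alpha^2\le k\kappa/16$ bits about $S$.

Let $I_g$ be the information it carries about $S_g$. The $S_g$ are conditionally independent, so $\sum_gI_g\le k\kappa/16$. Each $S_g$ is uniform on $M\cap G_g$, so Fano's inequality gives

$$\mathbb P[\tilde S_g\ne S_g\mid\text{pairs}]\ge\mathbf 1[|M\cap G_g|\ge2^\kappa]-(I_g+1)/\kappa .$$

Summing and taking expectations, $\mathbb E|S\setminus\tilde S|\ge k/4-k/16-k/16=k/8$. The expected excess risk is at least $\alpha/48$. ∎

### A.5 ERM and the restricted gap

**Proof of Proposition 1.** Take $\tau=2$ and $S=\{1\}$. Feature 1 rises with probability $2\epsilon$ and otherwise stays at zero. Independently, each other feature rises or falls with probability $1/2$ each. By (4), $\epsilon_0=\epsilon$.

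On feature $j\ge2$, the rule of Agrawal et al. is correct exactly when $j$ rises. Its numbers of correct predictions $C_2,\dots,C_d$ are i.i.d. $\operatorname{Bin}(m,1/2)$.

Let $C^\pm$ count the pairs on which feature 1 rises or the ordering label is $\pm1$. No classifier on feature 1 makes more than $\max\{C^+,C^-\}$ correct predictions. Each $C^\pm$ is $\operatorname{Bin}(m,1/2+\epsilon)$ and is independent of $(C_j)$.

Implement tie-breaking by independent random priorities on the features. ERM can select feature 1 only if $C^+$ or $C^-$ beats every $C_j$. If $C^+$ were $\operatorname{Bin}(m,1/2)$, it would do so with probability $1/d$. The likelihood ratio between the two binomial laws has second moment $(1+4\epsilon^2)^m$. By Cauchy–Schwarz, the actual probability is at most $d^{-1/2}e^{2m\epsilon^2}$. The same holds for $C^-$. ∎

**Proof of Theorem 4(b).** Since $\epsilon_1\ge\epsilon_0$, Theorem 2(c) already gives $m\epsilon\ge\frac14\log(1/\delta)\ge\frac14$.

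For the other term, we use low-density parity-check codes (Gallager, 1963). There are constants $c_0>0$ and $w_0$ such that, for every $k$, some binary linear code of length $k$ has the following properties. Its dimension and minimum distance are at least $c_0k$, and it is defined by at most $k$ parity checks, each on at most $w_0$ coordinates. Intermediate lengths are handled by padding with zeros. Bounded lengths are handled by taking the whole space and decreasing $c_0$.

Let $\ell_0=\lfloor\log_2(d/k)\rfloor$, and identify each of $k$ blocks with $\mathbb F_2^{\ell_0}$. Call an admissible set $(u_1,\dots,u_k)$ a *codeword* if $\sum_{g\in H}u_g=0$ for every check $H$. There are at least $2^{c_0k\ell_0}$ codewords, and any two differ in at least $c_0k$ blocks.

Define a random feature set $E$. With probability $1/2$, or always if there are no checks, $E$ is a uniformly random block. Otherwise draw, uniformly and independently, a check $H$, a vector $a\in\mathbb F_2^{\ell_0}$, and a vector $y\in\mathbb F_2^H$ of odd parity. Then set

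$$E=\bigcup_{g\in H}\{u\in G_g:\langle a,u\rangle\ne y_g\}.$$

Every codeword meets $E$, because $(\langle a,u_g\rangle)_{g\in H}$ has even parity. Any other $k$-set either misses a block or is admissible and violates a check. In the latter case, given that check, it misses $E$ with probability $\frac12\cdot2^{1-|H|}$. In both cases it misses $E$ with probability at least $2^{-w_0-1}/k$.

Let $\nu$ be the law of $(0,\mathbf 1_E)$. For a codeword $S$, let $\nu_S$ be the block law with $s=k$ and $\gamma=1/k$. Set

$$P^{(S)}=(1-\beta)\nu+\beta\nu_S,\qquad\beta=2\epsilon/c_0\le1/2 .$$

This law satisfies Assumptions 1–3: the set $S$ always changes and never falls, and $\nu_S$ makes $\epsilon_0$ positive. The measure $\sigma_U$ of a mixture dominates the mixture of the measures $\sigma_U$. So (4) gives $\Delta(U)\ge2^{-w_0-3}/k$ when the $k$-set $U$ is not a codeword. For any other codeword, (8) gives $\Delta(U)\ge\beta c_0/2=\epsilon$. Thus $\epsilon_1\ge\epsilon$ if $c$ is small enough.

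Let $\bar\nu$ be the law that flips a uniformly random block of a uniform vector. Then $\nu_S\le2\bar\nu$. By convexity, the divergence of $P^{(S)}$ from $(1-\beta)\nu+\beta\bar\nu$ is at most $\beta$ bits. Fano's inequality for a uniformly random codeword gives

$$m\beta+1\ge\tfrac34c_0k\ell_0 .$$

The left side is $O(m\epsilon)$ because $m\epsilon\ge1/4$. Since $\log\binom dk=O(k\ell_0)$, the result follows. ∎

**Proof of Theorem 4(c).** Valiant and Vazirani (1986) showed that $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm can solve every CNF formula that has exactly one satisfying assignment.

Take such a formula, with $k$ variables and $h$ clauses. Use its $2k$ literals as features and the complementary pairs as blocks. Let $E$ be chosen uniformly among the $h$ clauses and $k$ blocks, and let $\nu$ be the law of $(0,\mathbf 1_E)$. The set $S$ of true literals is the only $k$-set that meets every possible $E$.

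As above, for every $\beta\in(0,1/2]$ the law $(1-\beta)\nu+\beta\nu_S$ satisfies Assumptions 1–3 with $\epsilon_1\ge1/(4(h+k))$. The supposed algorithm finds $S$ with probability $2/3$, within a polynomial time bound independent of $\beta$. Letting $\beta\to0$, it also does so on samples from $\nu$. These samples can be generated from the formula alone, so $\mathrm{NP}=\mathrm{RP}$. ∎
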